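# A UNIVERSAL STEP-SIZE SCHEDULE FOR DOUGLAS–RACHFORD SPLITTING: POLYNOMIAL FOR TWO MARGINALS, EXPONENTIAL FOR THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Douglas–Rachford (DR) splitting converges linearly on unregularised optimal transport, but at a rate that depends on the cost and the marginals. Even the best constant step can need $\Omega(1/\varepsilon)$ iterations on a $3\times3$ problem. We show that this dependence disappears when the step size, and nothing else, is varied in a fixed **zigzag** pattern. On every separable convex program with linear equality constraints and a primal–dual solution, DR then reaches relative residual $\varepsilon$ in $\mathcal O(\kappa^2\log^2(2\kappa/\varepsilon))$ iterations, where $\kappa$ depends only on the constraint matrix. No smoothness, strong convexity, polyhedrality or error bound is assumed. In particular, DR (equivalently, ADMM) becomes a polynomial-time algorithm for two-marginal optimal transport. Each of the two exponents in the bound is optimal among predetermined schedules. For two marginals of size $n$, the optimal iteration count at accuracy $n^{-c}$, $c>3/2$, is $\Theta(n^3\log n)$. For three or more marginals, every schedule needs $2^{\Omega(n)}\log(1/\varepsilon)$ iterations at high accuracy.

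## 1 INTRODUCTION

Multi-Marginal Optimal Transport (MMOT) asks for the cheapest coupling of $m\ge2$ distributions. DR splitting suits this problem because it has no entropic bias and needs only a thresholding and a projection onto the marginal equations. Mai et al. (2022) developed the method for $m=2$. Anonymous (2026) found the projection in closed form for every $m$ and proposed the resulting solver, DRMOT, for the high-accuracy regime.

Both works prove linear convergence with a contraction factor that depends on the instance. This leaves the basic question open. Is DR a high-accuracy method in the sense of complexity theory, with an iteration count polynomial in the dimension and in $\log(1/\varepsilon)$, uniformly over the data?

**Constant versus varying step sizes.** With a constant step the answer is no. Varying the step is as old as the method: for commuting positive definite linear operators, a geometric cycle of steps makes the iteration count logarithmic in the condition number (Douglas and Rachford, 1956; Wachspress, 1962). For nonlinear problems, the theory of varying steps mainly establishes that convergence survives when the changes are summable (He et al., 2000; Lorenz and Tran-Dinh, 2019). We show that an exponential gain is available for all separable convex objectives, with neither linearity nor commutativity.

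**From a linear rate to a uniform rate.** A large step lets the primal variable move far and makes the dual residual small. A small step does the reverse. We prove that a long enough run at an intermediate step inherits the primal accuracy of one earlier run and the dual accuracy of another, although neither earlier iterate is stored. The zigzag order arranges the runs so that the two accuracies needed are always within reach.

**Contributions.**

1. We give a **data-independent step-size schedule** with a polylogarithmic iteration bound that is uniform over all separable convex objectives (Theorem 4.1). A variant uses one sequence of steps for all matrices and all dimensions (Corollary 4.4).
2. We deduce that **DR solves two-marginal transport in polynomial time**, including the recovery of a feasible plan (Corollary 4.3). The residual bound also holds under any separable regulariser, whatever its weight.
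3. We show that **the exponents are optimal** (Theorems 5.2 and 5.4), and that constant steps are exponentially slower (Theorem 5.1).
4. We show that **two marginals are the limit**. For $m\ge3$ no schedule is polynomial. Nor can an adaptive rule improve the exponentially slow local rate while it keeps the optimal support (Theorems 5.2 and 5.3).

**Earlier theoretical work.** The closest result is that of Cole et al. (2024), who give a first-order method for linear programs that is polynomial in the circuit imbalance of the matrix. It calls a fast gradient method on a sequence of modified problems and fixes variables along the way. Our method leaves both the problem and the DR iteration unchanged, and covers nonlinear objectives.

The bounds for restarted primal–dual hybrid gradient (PDHG) depend on a Hoffman constant (Applegate et al., 2023), on the size of integer data (Hinder, 2024), or on a random input model (Xiong, 2025). Step sizes alone are known to accelerate gradient descent by a polynomial factor (Altschuler and Parrilo, 2025). Our analysis borrows the idea of proximity from separable optimisation (Rockafellar, 1984; Hochbaum and Shanthikumar, 1990), and the idea of refining flows and costs together from double scaling (Ahuja et al., 1992). Interior point methods have lower arithmetic complexity and are polynomial for every $m$ (see Augustino et al., 2026). Our subject is what the DR iteration itself can do.

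Table 1: Iteration bounds for two-marginal transport. Accuracy measures differ between the cited works. The last row is for $\varepsilon\le n^{-2}$ and large $n$.

| Method | Objective | Iterations |
|---|---|---|
| DR, constant step (Mai et al., 2022) | linear | data-dependent constant $\times\log(1/\varepsilon)$ |
| Restarted PDHG (Hinder, 2024) | linear, integer data $\le U$ | $\mathrm{poly}(n,U)\log(1/\varepsilon)$ |
| Variable fixing (Cole et al., 2024) | linear | $\mathrm{poly}(n,\log(1/\varepsilon))$ |
| DR, best constant step (Theorem 5.1) | linear | $\Omega(1/\varepsilon)$ |
| **DR, zigzag (Theorem 4.1)** | separable convex | $\mathcal O(n^3\log^2(n/\varepsilon)/\log n)$ |
| DR, any schedule (Theorem 5.2) | linear | $\Omega(n^3\log(1/\varepsilon))$ |

## 2 PRELIMINARIES

**Notation.** Unmarked norms are Euclidean or spectral. Let $A$ have $N$ columns and full row rank strictly between $0$ and $N$. Put $L=\ker A$, and let $\mathcal A$ be a translate of $L$. The orthogonal projections onto $L$ and $L^\perp$ are $P$ and $Q$.

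**Definition 2.1 (Separable programs and MMOT).** For proper closed convex functions $f_i$ on $\mathbb R$, consider

$$\text{minimize }\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad x\in\mathcal A. \tag{1}$$

Let $\Gamma=\{(x,y):y\in\partial f(x)\}$. A *solution* is a pair $z^\star=(x^\star,y^\star)\in\Gamma\cap(\mathcal A\times L^\perp)$. We assume that one exists.

In MMOT the variable is a tensor $X$ with $N=n^m$ entries, $n\ge2$, and $f(X)=\langle C,X\rangle+\mathbb I_{\mathbb R_+}(X)$. The constraint is $\mathcal M(X)=(p_1,\dots,p_m)$, where $\mathcal M=(r_1,\dots,r_m)$ lists the marginals and the $p_k$ are probability vectors. A solution exists by linear programming duality. Here $(X,y)\in\Gamma$ means that $X\ge0$, $y\le C$, and $y=C$ on the support of $X$.

**Definition 2.2 (Condition number).** Let $\kappa=\max_B\|A_B^{-1}A\|$, where $B$ ranges over the column bases of $A$.

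This is the number $\bar\chi_A$ of linear programming. Since $A_B^{-1}A$ sends a vector to its representative modulo $L$ supported on $B$,

$$\kappa=\max\{\|q\|/\|Qq\| : q\ne0\text{ is supported on a basis}\}. \tag{2}$$

We use one published fact about it (Stewart, 1989; Todd et al., 2001):

$$\kappa=\sup\{\|A^\top(AWA^\top)^{-1}AW\| : W\text{ positive diagonal}\}. \tag{3}$$

**Douglas–Rachford splitting.** From $(\xi,\eta)\in\mathcal A\times L^\perp$, an iteration with step $\lambda$ computes

$$x^+=\mathrm{prox}_{\lambda f}(\xi+\lambda\eta),\qquad \xi^+=\mathsf{Proj}_{\mathcal A}(x^+),\qquad \eta^+=\eta-(x^+-\xi^+)/\lambda. \tag{4}$$

This is ADMM with penalty $1/\lambda$. For MMOT, $x^+=[\xi+\lambda(\eta-C)]_+$. With constant $\lambda$, the variable $\xi+\lambda\eta$ follows exactly the DRMOT recurrence.

## 3 THE ZIGZAG ALGORITHM

### 3.1 Reformulation and framework

A pair $z=(x,y)\in\Gamma$ has a *position* and *residuals*,

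$$(\xi,\eta)=(\mathsf{Proj}_{\mathcal A}(x),Qy),\qquad (u,v)=(x-\xi,Py).$$

We measure accuracy by $\rho(z)=(\|u\|^2+\|v\|^2)^{1/2}$. This is a backward error, because $x$ exactly minimises $f-\langle v,\cdot\rangle$ over $\mathcal A+u$. Throughout, $D$ is the distance from the starting position to a nearest solution $z^\star$.

Iteration (4) produces the pair $z^+=(x^+,\eta+(\xi-x^+)/\lambda)\in\Gamma$, whose position is $(\xi^+,\eta^+)$. For a given $\lambda$, write $w=\xi+\lambda\eta$ and $g=u+\lambda v$. Then

$$w_t=w_{t-1}-g_t,\qquad \langle w-w',g-g'\rangle=\lambda\langle x-x',y-y'\rangle\ge0\quad(z,z'\in\Gamma). \tag{5}$$

This is the proximal-point form of Spingarn (1983). Two consequences hold while $\lambda$ is constant. First, $\|w_t-w_t'\|$ is nonincreasing for any two runs. Second, applying (5) to consecutive pairs gives

$$\|g_t\|^2+\|g_t-g_{t-1}\|^2\le\|g_{t-1}\|^2. \tag{6}$$

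### 3.2 Exchange of residuals

Separability enters only through the following proximity statement, proved in Appendix 7.

**Theorem 3.1 (Exchange).** *For any $z^1,z^2\in\Gamma$ there is $z'\in\Gamma$ with residuals $(u^1,v^2)$ such that*

$$\|x'-x^2\|\le\kappa\|u^1-u^2\|,\qquad \|y'-y^1\|\le\kappa\|v^1-v^2\|.$$

By projection, the same bounds hold for $\|\xi'-\xi^2\|$ and $\|\eta'-\eta^1\|$. The algorithm never computes $z'$.

### 3.3 One block with a constant step

For an integer $\gamma\ge\kappa$ and an integer $\ell\ge1$, put $H=(100\gamma)^2$ and $K=\ell H$.

**Theorem 3.2 (Block estimate).** *Run $K$ iterations with a constant step from the position of $z_0\in\Gamma$. For any $z'\in\Gamma$, put $V=\|g'\|+2\|w_0-w'\|/H$. Then*

$$\|g_K\|\le2^{-\ell}\|g_0\|+2V,\qquad \|w_K-w_0\|\le KV.$$

The general theory of monotone operators would divide the distance $\|w_0-w'\|$ only by $\sqrt H$. The stronger factor matters because one block can move the position by $K$ times its residual. Appendix 8 obtains it by showing that DR is a subgradient method for a single convex function, up to position errors of size $2\kappa\|g_0\|$.

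### 3.4 The step-size schedule

From now on $\gamma\ge2^{24}$ is a power of two and $\ell=\log_2(4\gamma)$. Blocks are indexed by pairs $(a,b)$ of nonnegative integers. Block $(a,b)$ aims at $\|u\|\approx\gamma^{-a}$ and $\|v\|\approx\gamma^{-b}$, and its step is the ratio of these targets.

**Algorithm 1** Zigzag Douglas–Rachford

**Require:** starting position $(\xi,\eta)\in\mathcal A\times L^\perp$, parameter $\gamma$

1. **for** $j=0,1,2,\dots$ **do**
2. &emsp; **for** $a=0,\dots,j$ if $j$ is odd, or $a=j,\dots,0$ if $j$ is even, **do**
3. &emsp;&emsp; set $b=j-a$ and apply (4) $K$ times with $\lambda=\gamma^{b-a}$
4. &emsp; **end for**
5. **end for**

The successive exponents of $\gamma$ are

$$0;\quad 1,-1;\quad -2,0,2;\quad 3,1,-1,-3;\quad -4,-2,0,2,4;\quad\dots$$

There is no restart, averaging, line search or test on the iterates.

## 4 CONVERGENCE RATES

**Theorem 4.1 (Uniform convergence).** *Let $\gamma\ge\kappa$. For every problem (1), every start and every $i\ge1$, block $(i,i)$ of Algorithm 1 ends within $6i^2K$ iterations, and its last pair satisfies*

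$$\rho\le\gamma^{-i/10}D.$$

*For $\gamma=\Theta(\kappa)$ and $\varepsilon\in(0,1)$, the number of iterations needed to obtain $\rho\le\varepsilon D$ is therefore*

$$\mathcal O\!\left(\kappa^2\,\frac{\log^2(2\kappa/\varepsilon)}{\log(2\kappa)}\right). \tag{7}$$

Appendix 9 contains the proof. For a totally unimodular matrix, $A_B^{-1}A$ has entries in $\{0,\pm1\}$, so $\kappa\le N$. Thus (7) is polynomial for network flows with arbitrary convex arc costs. For transport, Appendix 10 proves the following.

**Proposition 4.2 (Transport condition numbers).** *For $m=2$, $n^3/5\le\kappa^2\le8n^3$. For $m\ge3$, $(m-1)^{n-1}\le\kappa\le n^m m^{mn/2}$.*

A *feasible recovery* scales down the slices whose mass exceeds the target, and then adds a nonnegative tensor that restores the marginals. Both the rank-one rule of Lin et al. (2022) and the cost-aware rule of Anonymous (2026) have this form.

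**Corollary 4.3 (Recovered plans).** *Normalise $\|C\|_\infty\le1$ and start at $(\bigotimes_kp_k,0)$. After $\mathcal O(\kappa^2\log^2(\kappa N/\varepsilon))$ iterations, any feasible recovery of the last plan has objective error at most $\varepsilon$. For $m=2$ this is $\mathcal O(n^3\log^2(n/\varepsilon))$ iterations, with a schedule that depends only on $n$.*

*Proof.* Apply Theorem 3.1 to $z^1=(X^\star,C)$ and a solution $z^2$. This gives a solution whose dual part is within $\kappa\|C\|$ of $C$. Hence $D\le4\kappa\sqrt N$.

Suppose $z=(X,y)$ has $\rho(z)\le\delta$. Theorem 3.1 applied to $z^\star$ and $z$ gives a feasible plan $X'$ that is optimal for the cost $C-v$, with $\|X'-X\|\le\kappa\delta$. Its objective error is at most $\langle v,X'-X^\star\rangle\le2\delta$.

Each marginal of $X$ has $\ell_1$ error at most $\|u\|_1\le\sqrt N\delta$. Recovery therefore removes mass at most $m\sqrt N\delta$ and adds mass at most $(m+1)\sqrt N\delta$. The recovered plan has error at most $(2+\kappa\sqrt N+3m\sqrt N)\delta$. Now apply Theorem 4.1. □

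On rational data each iteration adds polynomially many bits to the iterates. For $m=2$ the running time is thus polynomial in the bit model as well. Knowledge of $\kappa$ can also be dispensed with, as Appendix 9 shows.

**Corollary 4.4 (One sequence for all problems).** *There is a single sequence of steps with which, on every problem (1) and for every $\varepsilon\in(0,1)$, DR reaches $\rho\le\varepsilon D$ within $\mathcal O(S^4\log(2S))$ iterations, where $S=\kappa^2+\log(1/\varepsilon)$.*

## 5 LOWER BOUNDS

### 5.1 Constant steps

**Theorem 5.1.** *For every $0<\varepsilon\le1/200$ there are a $3\times3$ transport problem with costs in $[0,1]$ and a start with $D\le3$ such that every constant step needs at least $1/(160\varepsilon)$ iterations to reach $\rho\le\varepsilon$.*

The step may be chosen after the instance, so no amount of tuning replaces a schedule. The proof is in Appendix 11.

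### 5.2 Arbitrary schedules and the number of marginals

**Theorem 5.2.** *For all $m,n\ge2$ there is an MMOT instance with costs in $\{0,1\}$ such that, for any steps $\lambda_1,\dots,\lambda_T>0$, some start with $D>0$ gives*

$$\rho(z_T)\ge\kappa^{-1}(1-\kappa^{-2})^{T/2}D.$$

*Hence a schedule that guarantees $\rho(z_T)\le\varepsilon D$ has $T\ge2(\kappa^2-1)\log(1/(\kappa\varepsilon))$.*

For $m=2$ and $\varepsilon=n^{-c}$ with fixed $c>3/2$, this matches (7), and the optimal count is $\Theta(n^3\log n)$. For fixed $m\ge3$ and $\varepsilon\le\kappa^{-2}$, the optimal count lies between $2^{\Omega(n)}\log(1/\varepsilon)$ and $2^{\mathcal O(n)}\log^2(1/\varepsilon)$.

The obstruction persists locally when the steps are chosen with full knowledge of the instance and the start.

**Theorem 5.3 (Adaptive steps).** *Let $m\ge3$ and $n=3n'$ with $n'\ge2$. There are an MMOT instance with costs in $\{0,1\}$ and a unique optimal plan, a number $0<s\le(m-1)^{1-n'}$, and, for each $D>0$, a start at distance $D$, with the following property. For any steps under which the first $T$ plans have the optimal support, the position after $T$ iterations is at distance at least $(1-s^2)^{T/2}D$ from the solution set.*

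For a given $T$ and a given compact range of positive steps, the support condition holds automatically once $D$ is small. Appendix 12 proves both theorems.

### 5.3 The squared logarithm

**Theorem 5.4.** *There is an absolute constant $c$ such that, for any steps $\lambda_1,\dots,\lambda_T>0$, some $2\times2$ transport problem with a weighted quadratic regulariser and some start with $D>0$ give $\rho(z_T)\ge e^{-c\sqrt T}D$.*

For these constraints, the optimal uniform rate over separable objectives is therefore $\exp(-\Theta(\sqrt T))$. The same rate governs rational approximation of $|x|$ (Newman, 1964). As in that problem, the proof in Appendix 13 finds a scale that receives few steps.

## 6 CONCLUSION

A fixed schedule makes the rate of DR independent of the separable objective and of the right-hand side. What remains is the factor $\kappa^2$, which is polynomial for two marginals and exponential for three.

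The results have limits. The constants are very large and have not been optimised, so we claim no practical speed-up for the stated parameters. The guarantee holds at the ends of the blocks $(i,i)$, and intermediate iterates may be inaccurate. The lower bounds use worst-case starts. Finally, the factors $\kappa^2$ and $\log^2(1/\varepsilon)$ are shown to be necessary separately. We do not know whether (7) is tight in both parameters at once, or whether linear costs need the second logarithm.

## AI use statement

This paper, including its proofs, was produced by an AI system. It reports no experiments, and the proofs have not been machine-checked.

## 7 PROOF OF THEOREM 3.1: EXCHANGE OF RESIDUALS

Let $W$ be positive diagonal. The matrix $T_W=A^\top(AWA^\top)^{-1}AW$ is a projection onto $L^\perp$, different from $0$ and $I$. So $\|I-T_W\|=\|T_W\|\le\kappa$ by (3).

If $W^{-1}q\in L^\perp$, then $q=T_W^\top q=T_W^\top Qq$. If $Wq\in L$, then $q=(I-T_W)q=(I-T_W)Pq$. Since $W$ is arbitrary,

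$$Wq\in L^\perp\ \Rightarrow\ \|q\|\le\kappa\|Qq\|,\qquad Wq\in L\ \Rightarrow\ \|q\|\le\kappa\|Pq\|. \tag{8}$$

Suppose first that each $\partial f_i$ is a function on $\mathbb R$ whose difference quotients lie in $[\delta,1/\delta]$ for some $\delta>0$. Then $f$ is smooth and strongly convex. Let $x'$ minimise $f-\langle v^2,\cdot\rangle$ over $\mathcal A+u^1$, and let $y'=\nabla f(x')$. The pair $z'$ has residuals $(u^1,v^2)$.

The differences between any two pairs in $\Gamma$ now satisfy $\Delta y=W\Delta x$ for some positive diagonal $W$. Since $y'-y^2\in L^\perp$, the first part of (8) applies to $q=x'-x^2$, for which $Qq=u^1-u^2$. Since $x'-x^1\in L$, the second part applies to $q=y'-y^1$, for which $Pq=v^2-v^1$. This proves the theorem in the regular case.

In general, let $J_\delta(x,y)=(x+\delta y,\,y+\delta x)$ for $0<\delta<1$. The graph of $\partial f_i$ is parametrised by $x_i+y_i\in\mathbb R$, with both coordinates nondecreasing in the parameter. Both coordinates of its image under $J_\delta$ therefore have difference quotients in $[\delta,1]$ with respect to that parameter. Hence $J_\delta\Gamma$ is a graph of the regular kind.

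Apply the regular case to $J_\delta z^1$ and $J_\delta z^2$ to obtain $z'_\delta$. The two inequalities show that $z'_\delta$ stays bounded as $\delta\to0$. Any limit point lies in $\Gamma$, because $\Gamma$ is closed and $J_\delta^{-1}\to I$. The residual identities and both inequalities pass to the limit. □

## 8 PROOF OF THEOREM 3.2: BLOCK ESTIMATE

Replacing $f$ by $\lambda f$ and translating $x$, we may assume that $\lambda=1$ and $\mathcal A=L$.

### 8.1 A convex potential

Define a convex function on $\mathbb R^N=L\oplus L^\perp$ by

$$\Psi(\xi+\eta)=f(\xi+u_0)+f^*(\eta+v_0).$$

**Lemma 8.1.** *For every $z\in\Gamma$ there is $\tilde w$ with $g\in\partial\Psi(\tilde w)$ and $\|\tilde w-w\|\le\kappa\|g-g_0\|$.*

*Proof.* Theorem 3.1 gives $z'\in\Gamma$ with residuals $(u_0,v)$ and $\|\xi'-\xi\|\le\kappa\|u-u_0\|$. It also gives $z''\in\Gamma$ with residuals $(u,v_0)$ and $\|\eta''-\eta\|\le\kappa\|v-v_0\|$.

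Since $y'\in\partial f(\xi'+u_0)$, the vector $v=Py'$ is a subgradient at $\xi'$ of the first summand, viewed as a function on $L$. Since $x''\in\partial f^*(\eta''+v_0)$, the vector $u=Qx''$ is a subgradient at $\eta''$ of the second summand, viewed as a function on $L^\perp$. Take $\tilde w=\xi'+\eta''$. □

### 8.2 Final residual and average velocity

**Lemma 8.2.** *$\|g_H\|\le\frac12\|g_0\|+\|w_H-w_0\|/H$.*

*Proof.* Put $\sigma=\|g_0\|$ and $h=50\gamma$, so that $H=4h^2$. By (6) and Lemma 8.1, $\|\tilde w_t-w_t\|\le2\kappa\sigma$ for all $t$, and $\tilde w_0=w_0$.

Let $t\in\{h,2h,\dots,H\}$ and $t-h<s\le t$. By (6) and Cauchy–Schwarz,

$$\|g_t-g_s\|^2\le h\left(\|g_{t-h}\|^2-\|g_t\|^2\right).$$

Also $\langle g_t,g_s\rangle\ge\|g_H\|^2-\frac12\|g_t-g_s\|^2$, and $w_{t-h}-w_t$ is the sum of these $h$ vectors $g_s$. The subgradient inequality at $\tilde w_t$ therefore gives

$$\Psi(\tilde w_{t-h})-\Psi(\tilde w_t)\ge h\|g_H\|^2-\frac{h^2}{2}\left(\|g_{t-h}\|^2-\|g_t\|^2\right)-4\kappa\sigma^2.$$

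Summing over the $H/h$ values of $t$,

$$\Psi(\tilde w_0)-\Psi(\tilde w_H)\ge H\|g_H\|^2-\frac{h^2\sigma^2}{2}-\frac{4\kappa\sigma^2H}{h}.$$

The subgradient inequality at $\tilde w_0$ bounds the left side by $\sigma\|w_H-w_0\|+2\kappa\sigma^2$. With $U=\|w_H-w_0\|/H$, we obtain

$$\|g_H\|^2\le\sigma U+\sigma^2\left(\frac{h^2}{2H}+\frac{6\kappa}{h}\right)\le\sigma U+\frac{\sigma^2}{4}\le\left(\frac\sigma2+U\right)^2.\qquad\square$$

### 8.3 Comparison with a second run

Run DR also from the position of $z'$. That run moves by at most $\|g'\|$ per iteration, and the two runs stay within $\|w_0-w'\|$ of each other. Hence $\|w_{t+H}-w_t\|\le HV$ for every $t$. Lemma 8.2, started at $z_t$, gives $\|g_{t+H}\|\le\frac12\|g_t\|+V$. Applying both inequalities $\ell$ times proves Theorem 3.2. □

## 9 PROOF OF THEOREM 4.1: ZIGZAG INDUCTION

### 9.1 The invariant

Put $G=64\ell\le\gamma$ and $R_j=G^jD$. Define

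$$|(q,q')|_{a,b}=\left(\gamma^{2a}\|q\|^2+\gamma^{2b}\|q'\|^2\right)^{1/2}.$$

For $\lambda=\gamma^{b-a}$ we have $\gamma^a\|g\|=|(u,v)|_{a,b}$ and $\gamma^a\|\Delta w\|=|(\Delta\xi,\Delta\eta)|_{a,b}$. So Theorem 3.2 holds in block $(a,b)$ with this norm on both residuals and positions.

**Lemma 9.1.** *The final residuals and the net displacement of block $(a,b)$ satisfy*

$$|(u,v)|_{a,b}\le R_{a+b},\qquad |(\Delta\xi,\Delta\eta)|_{a,b}\le KR_{a+b}. \tag{9}$$

*Proof.* We use induction in the order of execution. In block $(0,0)$, (5) gives

$$D^2=\|w_1-w^\star+g_1\|^2\ge\|g_1\|^2.$$

Then (6) gives (9).

Now let $j=a+b\ge1$, and let $z_0$ be the last pair of the preceding block. Assume that $j$ is odd. For even $j$, interchange $(a,\xi,u)$ with $(b,\eta,v)$ throughout. Theorem 3.1 and the rescaled Theorem 3.2 are symmetric under this interchange.

*Two reference pairs.* Let $z^1$ be the last pair of block $(a,b-1)$, or $z^\star$ if $b=0$. Let $z^2$ be the last pair of block $(a-1,b+1)$, or $z^\star$ if $a=0$. Then $z_0=z^1$ if $a=0$, and $z_0=z^2$ otherwise. By induction,

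$$\gamma^a\|u^1\|\le R_{j-1},\qquad \gamma^b\|v^2\|\le R_j/\gamma\le R_{j-1}, \tag{10}$$

$$|(u^1,v^1)|_{a,b}\le\gamma R_j,\qquad |(u^2,v^2)|_{a,b}\le\gamma R_j. \tag{11}$$

*The relevant halves of their positions are close to the current one.* We claim that

$$|(\xi^2-\xi_0,\ \eta^1-\eta_0)|_{a,b}\le7KR_{j-1}. \tag{12}$$

An earlier block $(a',b')$ moved $\xi$ by at most $KR_{a'+b'}\gamma^{-a'}$ and $\eta$ by at most $KR_{a'+b'}\gamma^{-b'}$. Summing geometric series, all blocks with $a'+b'<j$ together moved each variable by at most $4KR_{j-1}$. There are three cases.

- If $a=0$, then $\eta^1=\eta_0$, and $\|x^\star-\xi_0\|\le D+4KR_{j-1}$.
- If $a,b\ge1$, then $\xi^2=\xi_0$. The blocks executed since $z^1$ are $(a-1,b),\dots,(0,j-1)$, followed by $(0,j),\dots,(a-1,b+1)$. The second indices are at least $b$ in the first group and at least $b+1$ in the second. Hence $\gamma^b\|\eta^1-\eta_0\|\le2KR_{j-1}+2KR_j/\gamma$.
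- If $b=0$, then $\xi^2=\xi_0$. The earlier blocks with $a'+b'=j$ have $b'\ge1$. Hence $\|y^\star-\eta_0\|\le D+4KR_{j-1}+2KR_j/\gamma$.

Since $D\le R_{j-1}$ and $R_j/\gamma\le R_{j-1}$, each case gives (12).

*Comparison.* Let $z'$ be the pair that Theorem 3.1 gives for $z^1,z^2$. By (10), its residuals have norm at most $2R_{j-1}$. By (11), (12) and $\kappa\le\gamma$,

$$|(\xi'-\xi_0,\eta'-\eta_0)|_{a,b}\le7KR_{j-1}+2\gamma^2R_j.$$

Theorem 3.2 thus applies with

$$V\le2R_{j-1}+14\ell R_{j-1}+\frac{4\gamma^2}{H}R_j\le\frac{R_j}{4}+\frac{R_j}{2500}\le\frac{R_j}{3}.$$

The displacement is at most $KV\le KR_j$. By (11) and $2^\ell=4\gamma$, the final residuals have norm at most $R_j/4+2V\le R_j$. □

### 9.2 The iteration count

At the end of block $(i,i)$, Lemma 9.1 gives $\rho\le(G^2/\gamma)^iD$. Write $\gamma=2^\mu$. The inequality $G^2=2^{12}(\mu+2)^2\le2^{0.9\mu}$ holds at $\mu=24$ and is preserved when $\mu$ increases by one. Hence $\rho\le\gamma^{-i/10}D$.

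At most $(2i+1)(i+1)\le6i^2$ blocks have been run, each of length $K=\mathcal O(\gamma^2\log\gamma)$. Taking $i=\lceil10\log(1/\varepsilon)/\log\gamma\rceil$ gives (7). □

### 9.3 Proof of Corollary 4.4

For $\gamma=2^{24},2^{25},\dots$ in turn, run Algorithm 1 from the current position through block $(\gamma,\gamma)$. Call this a stage. Each stage begins and ends with $\lambda=1$. We bound how much a stage can increase the distance to the solution set.

Within a block, $\|w-w^\star\|$ does not increase. A change of step multiplies it by at most $\gamma^2$. Any stage therefore multiplies the distance by at most $\gamma^{12\gamma^2}$. A stage with $\gamma\ge\kappa$ multiplies it by at most $1+6\gamma^2KG^{2\gamma}=\exp(\mathcal O(\gamma\log\log\gamma))$, by Lemma 9.1.

By Theorem 4.1, at the end of a stage with $\gamma\ge\kappa$,

$$\log(\rho/D)\le-\tfrac1{10}\gamma\log\gamma+\mathcal O\!\left(\kappa^2\log(2\kappa)+\gamma\log\log\gamma\right).$$

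This is at most $-\gamma$ once $\gamma$ exceeds a sufficiently large constant times $\kappa^2$. Some $\gamma=\mathcal O(S)$ therefore suffices. The total number of iterations is $\mathcal O(\gamma^4\log\gamma)$. □

## 10 PROOF OF PROPOSITION 4.2: TRANSPORT CONDITION NUMBERS

The identity behind the closed-form projection of Anonymous (2026) is

$$(\mathcal M\mathcal M^*\chi)_k=n^{m-1}\chi_k+n^{m-2}\sum_{l\ne k}\langle\mathbf 1,\chi_l\rangle\mathbf 1. \tag{13}$$

The nonzero eigenvalues of $\mathcal M\mathcal M^*$ are thus $n^{m-1}$ and $mn^{m-1}$. Consequently,

$$n^{m-1}\|Qq\|^2\le\|\mathcal Mq\|^2\le mn^{m-1}\|Qq\|^2. \tag{14}$$

**Two marginals.** A basis is a spanning tree of the complete bipartite graph. If $q$ is supported on a tree, each entry is a signed sum of the marginals on one side of its edge. So $\|q\|\le\sqrt{2n}\,\|\mathcal Mq\|_1\le2n\|\mathcal Mq\|$. By (2) and (14), $\kappa^2\le8n^3$.

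On a spanning path, take $q_e=(-1)^e\sin(\pi e/(2n))$ for $e=1,\dots,2n-1$. Then $\|q\|^2=n$, and each of the $2n$ marginal entries has modulus at most $\pi/(2n)$. Hence $\kappa^2\ge2n^3/\pi^2\ge n^3/5$.

**Three or more marginals.** Ill-conditioned bases are to be expected from the universality theorem of De Loera and Onn (2006). Here is an explicit one.

For $j<n$, let level $j$ consist of the $m$ cells with one index equal to $j$ and all others equal to $j+1$. Let level $n$ be the cell $(n,\dots,n)$. Call their union $B_n$. In each mode, index $j$ occurs in one cell of level $j$ and, if $j>1$, in $m-1$ cells of level $j-1$. It occurs in no other cell of $B_n$.

By induction on the level, a tensor supported on $B_n$ with zero marginals vanishes. So the columns of $B_n$ are independent. Give the cells of level $j$ the value $(1-m)^{j-1}$. The resulting tensor $q$ has every marginal equal to $(1,0,\dots,0)$, so

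$$\|\mathcal Mq\|^2=m,\qquad \|q\|\ge(m-1)^{n-1}. \tag{15}$$

Since $m\le n^{m-1}$, (2) and (14) give the lower bound.

For the upper bound, take $A$ to be a maximal independent set of rows of $\mathcal M$. By Cramer's rule and Hadamard's inequality, the entries of $A_B^{-1}A$ have modulus at most $m^{mn/2}$. There are at most $N^2$ of them. □

## 11 PROOF OF THEOREM 5.1: TWO SLOW DRIFTS

Let $\delta=10\varepsilon\le1/20$, and let $E_{ij}$ denote the unit matrices. Put

$$C=\begin{pmatrix}0&\delta&1\\ \delta&0&1\\1&1&0\end{pmatrix},\qquad X^\star=\begin{pmatrix}\frac14&0&\delta\\0&\frac14&0\\0&0&\frac12-\delta\end{pmatrix},\qquad y^\star=\begin{pmatrix}0&0&1\\0&0&1\\-1&-1&0\end{pmatrix}.$$

Use the marginals of $X^\star$. Then $y^\star\in L^\perp$, and $(X^\star,y^\star)$ is a solution. Start from the position of the pair in $\Gamma$ given by

$$X_0=\tfrac14(E_{12}+E_{21})+(\tfrac12-\delta)E_{33},\qquad y_0=\delta(E_{12}+E_{21}).$$

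We have $D\le3$ and $\|v_0\|\le\sqrt2\,\delta$. Also $\|u_0\|\le\delta$, because $X_0+\delta E_{13}\in\mathcal A$.

Let $(X,y)\in\Gamma$ have $\rho\le\delta/10$. Suppose that $X_{12}$ and $X_{21}$ are both positive. Pairing $y$ with $E_{12}+E_{21}-E_{11}-E_{22}\in L$ then gives $\|v\|\ge\delta$, a contradiction. So $\|X-X_0\|\ge1/4$.

Next, $\langle y^\star,X\rangle\ge\delta-2\|u\|>0$. So $X_{13}$ or $X_{23}$ is positive, and the corresponding entry of $y$ equals $1$. Thus $\|y-y_0\|\ge1$. Subtracting the residuals, both $\|\xi-\xi_0\|$ and $\|\eta-\eta_0\|$ are at least $1/8$.

By (6), $\|g_t\|\le2\delta\max\{1,\lambda\}$. If $\lambda\le1$, then $\xi$ moves by at most $2\delta$ per iteration. If $\lambda\ge1$, the same holds for $\eta$. In either case at least $1/(16\delta)$ iterations are needed. □

## 12 PROOF OF THEOREMS 5.2 AND 5.3: AN AREA INVARIANT

### 12.1 Invariant planes

Let $B$ be a set of cells with independent columns, and let $P_B$ be the coordinate projection onto it. Take $C=0$ on $B$ and $C=1$ elsewhere. Let $X^\star$ be uniform on $B$, and use its marginals. Then $X^\star$ is the unique optimal plan, and $(X^\star,0)$ is a solution.

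Whenever $x^+$ has support $B$, we have $x^+=P_B(\xi+\lambda\eta)$. For a fixed horizon and steps in a compact subset of $(0,\infty)$, this holds throughout the run if the start is close enough to $(X^\star,0)$.

Let $q$ be a unit vector supported on $B$ with $P_BQq=s^2q$, where $0<s<1$. Put $c=\sqrt{1-s^2}$, $e=Pq/c$ and $e'=Qq/s$. The vectors $e,e'$ have unit norm, $P_Be=cq$ and $P_Be'=sq$. From the position $(X^\star+\alpha e,\beta e')$ we get $x^+=X^\star+(c\alpha+\lambda s\beta)q$. Substitution in (4) gives

$$\begin{pmatrix}\alpha^+\\ \beta^+\end{pmatrix}=\begin{pmatrix}c^2&\lambda sc\\-sc/\lambda&c^2\end{pmatrix}\begin{pmatrix}\alpha\\ \beta\end{pmatrix},\qquad \rho(z^+)=\frac sc\,\|(\alpha^+,\beta^+)\|. \tag{16}$$

For constant $\lambda$ this is the known damped rotation (Bauschke et al., 2014). Its determinant equals $c^2$ for every $\lambda$. The product $\Phi$ of any $T$ such matrices therefore satisfies

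$$\|\Phi\|\ge c^T,\qquad \|\Phi\|_F\ge\sqrt2\,c^T. \tag{17}$$

### 12.2 Proof of Theorem 5.2

Take a basis $B$ and a unit vector $q$ attaining (2). Then $q$ minimises $\|Qq\|$ among unit vectors supported on $B$. So $P_BQq=s^2q$ with $s=1/\kappa$, and $s<1$ by Proposition 4.2. The solution is unique, since a vector of $L^\perp$ that vanishes on a basis is zero.

Start with $(\alpha,\beta)$ a sufficiently small multiple of a leading right singular vector of $\Phi$. By (16) and (17), $\rho(z_T)\ge sc^TD$. The bound on $T$ follows from $-\log(1-\kappa^{-2})\le1/(\kappa^2-1)$. □

### 12.3 Proof of Theorem 5.3

Let $B$ consist of three copies of $B_{n'}$ on disjoint sets of indices. The Gram matrix of its columns in $\mathcal M$ is block diagonal, with three equal blocks. By (15), the smallest eigenvalue $\nu$ of a block satisfies $0<\nu\le m(m-1)^{2-2n'}$.

Combine the three copies of a corresponding eigenvector with coefficients that sum to zero. The resulting tensor $q$ has total mass zero, so (13) gives $Qq=\mathcal M^*\mathcal Mq/n^{m-1}$. Hence $P_BQq=s^2q$ with $s^2=\nu/n^{m-1}\le(m-1)^{2-2n'}$.

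These tensors form a two-dimensional space. Choose an orthonormal basis $q_1,q_2$ of it. The associated planes are orthogonal, because $\langle Qq_1,Qq_2\rangle=s^2\langle q_1,q_2\rangle=0$, and likewise for $P$.

Start at $(X^\star+De_1/\sqrt2,\ De_2'/\sqrt2)$. The same matrix $\Phi$ acts on both planes. After $T$ iterations the distance to $(X^\star,0)$ is therefore $D\|\Phi\|_F/\sqrt2\ge c^TD$.

Finally, every dual solution lies in $L^\perp$ and vanishes on $B$, so it is orthogonal to $e_1'$ and $e_2'$. Thus $(X^\star,0)$ is the nearest solution throughout the run. □

## 13 PROOF OF THEOREM 5.4: THE SQUARED LOGARITHM

### 13.1 A two-parameter family

Use uniform marginals and $f(X)=\frac12\sum_{i,j}h_{ij}(X_{ij}-\frac14)^2+\mathbb I_{\mathbb R_+}(X)$. Take $h_{11}=h_{22}=\tau\zeta$ and $h_{12}=h_{21}=\tau/\zeta$, with $\tau\ge1$ and $\zeta\in[3,4]$ to be chosen. The unique solution is $X^\star\equiv\frac14$, $y^\star=0$. We start close enough to it that nonnegativity is inactive for $T$ iterations.

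Let $Z=E_{11}+E_{22}-E_{12}-E_{21}$. Consider the position $(X^\star+\alpha Z,\ \tau\beta\mathbf 1\mathbf 1^\top)$, and put $\omega=\lambda\tau$. The next plan has diagonal entries $\frac14+x_1$ and off-diagonal entries $\frac14-x_2$, where

$$x_1=\frac{\alpha+\omega\beta}{1+\omega\zeta},\qquad x_2=\frac{\alpha-\omega\beta}{1+\omega/\zeta}.$$

Then $\alpha^+=(x_1+x_2)/2$ and $\beta^+=(\zeta x_1-x_2/\zeta)/2$. The residual norms are $|x_1-x_2|$ and $\tau|\zeta x_1+x_2/\zeta|$. It follows that

$$\rho(z^+)\ge c_0\|(\alpha^+,\beta^+)\|,\qquad D\le2\tau\|(\alpha_0,\beta_0)\|. \tag{18}$$

Here and below, $c_0,c_1,\dots$ are positive absolute constants. With $\mu=(\zeta+1/\zeta)/2$ and $\delta=(\zeta-1/\zeta)/2$, the update of $(\alpha,\beta)$ is the matrix

$$F(\omega,\zeta)=\frac{1}{(1+\omega\zeta)(1+\omega/\zeta)}\begin{pmatrix}1+\mu\omega&-\delta\omega^2\\ \delta&\mu\omega+\omega^2\end{pmatrix}.$$

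### 13.2 Choice of the scale $\tau$

Let $\omega_t=\lambda_t\tau$ and $\Lambda=\sum_t\min\{\omega_t,1/\omega_t\}$. The integral of $\Lambda$ with respect to $\log\tau$ over $\mathbb R$ is $2T$. We can therefore fix $\tau\in[1,e^{\sqrt T}]$ with $\Lambda\le2\sqrt T$.

### 13.3 Choice of the ratio $\zeta$

Let $\zeta$ range over the closed complex triangle $\Omega$ with vertices $3$, $4$ and $2\mathrm i-\frac72$. It contains $\mathrm i$ in its interior and meets the real axis only in $[3,4]$. On $\Omega$, the matrix $F$ is holomorphic in $\zeta$, and $|\delta|$ is bounded above and away from zero. Uniformly on $\Omega$,

$$F=\begin{pmatrix}1\\ \delta\end{pmatrix}\begin{pmatrix}1&0\end{pmatrix}+\mathcal O(\omega)\quad(\omega\le1),\qquad F=\begin{pmatrix}-\delta\\1\end{pmatrix}\begin{pmatrix}0&1\end{pmatrix}+\mathcal O(1/\omega)\quad(\omega>1). \tag{19}$$

Call $t\ge2$ a switch if $\omega_{t-1}$ and $\omega_t$ fall under different cases of (19). Let $J$ be the number of switches. Divide the $t$-th matrix by $\delta$ at each switch, so that the full product becomes

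$$\Phi(\zeta)=\delta^{-J}F(\omega_T,\zeta)\cdots F(\omega_1,\zeta).$$

When two consecutive leading terms in (19) are multiplied, the inner scalar is $\pm\delta$ at a switch and $1$ otherwise. So the product of the normalised leading terms over any time interval has norm at most some $c_1\ge1$. Expanding $\Phi$ in the error terms gives

$$\|\Phi(\zeta)\|\le c_1\prod_t\left(1+c_2\min\{\omega_t,1/\omega_t\}\right)\le e^{c_3(1+\Lambda)}\qquad(\zeta\in\Omega).$$

At $\zeta=\mathrm i$ we have $\mu=0$ and $\delta=\mathrm i$, and every $F(\omega,\mathrm i)$ fixes $(1,\mathrm i)^\top$. Hence $\|\Phi(\mathrm i)\|\ge1$.

Let $\theta>0$ be the harmonic measure of the side $[3,4]$ in $\Omega$, seen from $\mathrm i$. Since $\log\|\Phi\|$ is subharmonic,

$$0\le\theta\max_{\zeta\in[3,4]}\log\|\Phi(\zeta)\|+c_3(1+\Lambda).$$

On $[3,4]$ we have $\delta>1$. For some real $\zeta$ in this interval, the product $F(\omega_T,\zeta)\cdots F(\omega_1,\zeta)$ therefore has norm at least $e^{-c_3(1+\Lambda)/\theta}$. Starting along a leading right singular vector and using (18),

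$$\frac{\rho(z_T)}{D}\ge\frac{c_0}{2\tau}\,e^{-c_3(1+\Lambda)/\theta}\ge e^{-c\sqrt T}.\qquad\square$$
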